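# A SHORT PROOF OF THE OPERATING-LEVEL BRACKET UNDER CALIBRATION POISONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A conformal anomaly detector can be protected against poisoned calibration data by trimming the scores before the threshold is chosen. The main theorem of *Robust Conformal Anomaly Detection under Calibration Poisoning* says that, up to sampling error, the coverage of the trimmed rule is at most $2\epsilon$ below its target $1-\alpha$ and at most $4\alpha\epsilon^2$ above it, where $\epsilon$ is the contamination rate. Its proof rests on the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's sharp constant. We give a proof that quotes no concentration inequality. The level of the threshold under the calibration law has a polynomial density, and one derivative shows that shifting a tail of this density outward by $t$ multiplies it by at most $e^{-2mt^2}$, where $m$ is the sample size. Integrating gives the theorem, with $\log(2/\delta)$ improved to $\log(1/\delta)$.

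## 1 INTRODUCTION

Split conformal prediction turns anomaly scores into decisions by thresholding them at a calibration quantile (Vovk et al., 2005). An attacker who supplies some of the $m$ calibration points can raise that quantile until the detector falls silent. Anonymous (2027) counter this with a trimmed rule, RCAD. Their Theorem 5 states that, with probability at least $1-\delta$, its threshold $\theta$ satisfies

$$1-\alpha-2\epsilon-s_{m,\delta}\;\le\;F_P(\theta)\;\le\;1-\alpha+4\alpha\epsilon^2+s_{m,\delta},\qquad s_{m,\delta}=\sqrt{\frac{\log(2/\delta)}{2m}}+\frac2m, \tag{1}$$

where $F_P$ is the distribution function of a clean score.

Their argument is brief because the probabilistic work is done by the theorem of Massart (1990), which controls an empirical distribution function at every point simultaneously. Eq. (1), however, concerns a single order statistic, and after a change of scale its density is known exactly.

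Our model is the textbook bound on a Gaussian tail. For $u,t\ge0$ the standard normal density obeys $\varphi(u+t)\le e^{-t^2/2}\varphi(u)$, and integrating over $u$ bounds the tail beyond $t$. The same two steps work for a uniform order statistic, and they produce the exponent that Eq. (1) needs.

**Contributions.**

- We prove Eq. (1) from first principles, for every choice of parameters at which the rule is defined. The concentration step is one derivative, the inequality $u(1-u)\le1/4$, and integration (Lemma 2). It uses no empirical process, martingale or moment generating function, and optimizes no parameter.
- The proof gives a slightly narrower bracket, because the two tails share one exponential factor (Theorem 3).

Section 2 credits the earlier arguments, Section 3 gives the model and the statements, Section 4 compares the proofs, and Section 5 concludes. Appendix A contains the entire argument.

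## 2 LITERATURE REVIEW

**Conformal calibration under contamination.** The mixture model is that of Huber (1964), and the use of the Beta law for the coverage of an order statistic goes back to Wilks (1941). Clarkson et al. (2024) bound marginal clean coverage by working under the contaminated law and then paying for the distance between the two distribution functions. Wang (2026) combines such a transfer with the Beta law to study trimming at a fixed cutoff. We use the same transfer. The rule, the bracket, and the reading of the trimmed threshold as an order statistic of the whole sample are due to Anonymous (2027).

**Uniform deviation bounds.** Dvoretzky et al. (1956) proved their inequality with an unspecified constant, and Massart (1990) found the sharp one, which fixes $s_{m,\delta}$. Reeve (2024) gave a much shorter proof using a reverse martingale, Doob's maximal inequality and a saddle-point lemma. Le Boudec (2026), a paper we know only from its abstract, reports a further simplification. We avoid the uniform statement altogether.

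**Bounds for one quantile.** It is well known that a single sample quantile needs no uniform bound: one counts the observations below a fixed population quantile and applies the inequality of Hoeffding (1963). This argument appears in Serfling (1980, Section 2.3.2), in Vovk (2012, Proposition 2a) for conformal prediction, and in Altschuler et al. (2019) for contaminated medians. It adapts to Eq. (1), and we regard it as the simplest earlier route.

**Beta tails.** Exponential bounds for Beta laws were given by Dümbgen (1998) and Marchal and Arbel (2017). The work closest to ours is Henzi and Dümbgen (2023, Section 4). They apply $u(1-u)\le1/4$ to the logarithmic derivative of the Beta density, deduce that its ratio to a Gaussian density is monotone on each side of the mode, and bound each tail relative to the mass on that side. The derivative estimate and the relative form of the bound in our Lemma 2 therefore both appear in their work. We make two changes. We measure the tails from $(j-1)/m$ and $j/m$, where $j$ is the rank, instead of from the mode. We also apply the shift from the Gaussian tail bound directly to the Beta density, so no comparison distribution is needed.

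## 3 METHODOLOGY

### 3.1 SETUP AND THREAT MODEL

Fix a real-valued score function $A$. The calibration points $X_1,\dots,X_m$ are independent with common law

$$Q=(1-\epsilon)P+\epsilon P_{\mathrm{cont}},\qquad 0\le\epsilon<1/2, \tag{2}$$

where $P$ is the clean law and the attacker chooses $P_{\mathrm{cont}}$. Let $F_P$, $F_{\mathrm{cont}}$ and $F_Q$ be the distribution functions of the score under these laws. Following Anonymous (2027), we take $F_P$ and $F_Q$ to be continuous. Write $A_i=A(X_i)$, and $A_{(1)}\le\dots\le A_{(m)}$ for the sorted values. The *operating level* of a threshold $\theta$ is $F_P(\theta)$, the chance that a fresh clean point is not flagged.

### 3.2 THE CALIBRATION RULE

**Definition 1** (RCAD; Anonymous, 2027)**.** For $\alpha\in(0,1)$, put $k=\lfloor\epsilon m\rfloor$ and

$$\theta=A_{(j)},\qquad j=\big\lceil(1-\alpha(1+2\epsilon))(m-2k)\big\rceil+k. \tag{3}$$

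The threshold exists when $1\le j\le m$. This is automatic if $\alpha(1+2\epsilon)<1$, and it is all we assume about the parameters.

### 3.3 ANALYSIS

The statements below are proved in Appendix A.

**Lemma 2** (Concentration of a uniform order statistic)**.** *Let $U$ be the $j$-th smallest of $m$ independent uniform variables on $(0,1)$. For every $t\ge0$,*

$$\mathbb P\Big[\frac{j-1}{m}-t\;\le\;U\;\le\;\frac jm+t\Big]\;\ge\;1-e^{-2mt^2}. \tag{4}$$

The usual factor 2 is absent because each tail is at most $e^{-2mt^2}$ times the mass on its own side of $[(j-1)/m,\,j/m]$, and those two masses sum to at most 1. We apply the lemma to $U=F_Q(\theta)$, which is always within $\epsilon$ of the operating level.

**Theorem 3** (Bracket on the operating level)**.** *Let $\delta\in(0,1)$ and $r_{m,\delta}=\sqrt{\log(1/\delta)/(2m)}+2/m$. With probability at least $1-\delta$,*

$$1-\alpha-2\epsilon-r_{m,\delta}\;\le\;F_P(\theta)\;\le\;1-\alpha+4\alpha\epsilon^2+r_{m,\delta}. \tag{5}$$

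*Since $r_{m,\delta}<s_{m,\delta}$, Eq. (1) follows.*

For example, at $m=200$ and $\delta=0.05$ the sampling term falls from $0.106$ to $0.097$.

**Remark 4** (Ties)**.** Theorem 3 remains true when only $F_P$ is continuous, so the attacker may submit repeated points. With no continuity at all, it holds with the left limit $F_P(\theta-)$ in place of $F_P(\theta)$ in the upper bound.

## 4 DISCUSSION

Every route to Eq. (1) considered here rounds the index $j$ and passes from $F_Q$ to $F_P$. The routes differ in the concentration step, and Table 1 lists what that step involves once its citations are unfolded.

Table 1: Ingredients of the concentration step.

| Route | What has to be supplied | Failure bound |
|---|---|---|
| Anonymous (2027), with the proof of Reeve (2024) | Reverse martingale, maximal inequality, saddle-point lemma, lower bound on relative entropy | $2e^{-2mt^2}$ |
| Counting, as in Serfling (1980) and Vovk (2012) | Population quantiles, reduction to binomial tails, exponential Markov inequality, bound on the Bernoulli moment generating function, optimization of the exponent | $2e^{-2mt^2}$ |
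| Lemma 2 | Density of a uniform order statistic, bound on its logarithmic derivative, integration | $e^{-2mt^2}$ |

The saving over the original proof is large, since the uniform inequality disappears. The saving over counting is smaller but concrete. The usual proof of Hoeffding's bound on the moment generating function already differentiates a logarithm, applies $u(1-u)\le1/4$ and integrates, and the exponential-moment method is then needed to turn the result into a tail bound. We do that piece of calculus on the density itself, where it yields the tail bound directly.

The Gaussian comparison of Henzi and Dümbgen (2023) also avoids exponential moments. For an order statistic, their Lemma 4.1 assumes $1<j<m$ and bounds each tail at distance $t$ from the mode by $2\Phi(-2t\sqrt{m-1})$, where $\Phi$ is the standard normal distribution function. This is often numerically sharper than Eq. (4). To reach Eq. (1) from it, one must still bound $\Phi$, pass from $m-1$ to $m$, and treat the extreme ranks. Shifting from $j/m$ removes these three steps along with the comparison itself.

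Massart's inequality does provide one event that serves all ranks at once, which would matter if $\alpha$ were chosen after seeing the scores. Eq. (1) is stated for fixed parameters and does not need this.

## 5 CONCLUSION

The bracket for trimmed conformal calibration follows from a pointwise inequality for the polynomial $u^{j-1}(1-u)^{m-j}$. The proof uses only one-variable calculus and improves the sampling term of the original statement.

## REPRODUCIBILITY STATEMENT

There are no experiments. Appendices A.1 and A.2 form the complete proof of Theorem 3 and can be checked without consulting any reference.

## USE OF LARGE LANGUAGE MODELS

This note, including its proofs, was written by a large language model.

## A PROOFS

### A.1 PROOF OF LEMMA 2

Any of the $m$ variables can have rank $j$, and one with value $u$ does so when exactly $j-1$ of the others lie below $u$. Hence $U$ has density $f(u)=m\binom{m-1}{j-1}u^{j-1}(1-u)^{m-j}$ on $(0,1)$, and $f=0$ elsewhere.

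Put $b=j/m$. For $b\le v<1$,

$$(\log f)'(v)\;\le\;\frac jv-\frac{m-j}{1-v}\;=\;-\frac{m(v-b)}{v(1-v)}\;\le\;-4m(v-b).$$

For $u\ge b$ we have $\int_u^{u+t}4m(v-b)\,dv\ge2mt^2$, so

$$f(u+t)\le e^{-2mt^2}f(u).$$

This also holds when $u+t\ge1$, since the left side is then zero. Integrating over $u\ge b$ gives

$$\mathbb P\big[U>\tfrac jm+t\big]\;\le\;e^{-2mt^2}\,\mathbb P\big[U>\tfrac jm\big]. \tag{6}$$

The variable $1-U$ is the $(m+1-j)$-th smallest of $m$ independent uniforms, and for it Eq. (6) reads

$$\mathbb P\big[U<\tfrac{j-1}m-t\big]\;\le\;e^{-2mt^2}\,\mathbb P\big[U<\tfrac{j-1}m\big]. \tag{7}$$

The events on the right of Eqs. (6) and (7) are disjoint, so the left sides sum to at most $e^{-2mt^2}$. □

### A.2 PROOF OF THEOREM 3

Since $F_Q$ is continuous and nondecreasing, the variables $F_Q(A_i)$ are independent uniforms and $U=F_Q(\theta)$ is the $j$-th smallest of them. By Eq. (2),

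$$|U-F_P(\theta)|=\epsilon\,|F_{\mathrm{cont}}(\theta)-F_P(\theta)|\le\epsilon.$$

Lemma 2 with $t=\sqrt{\log(1/\delta)/(2m)}$ therefore gives, with probability at least $1-\delta$,

$$\frac{j-1}m-t-\epsilon\;\le\;F_P(\theta)\;\le\;\frac jm+t+\epsilon. \tag{8}$$

Moving the integer $k$ inside the ceiling in Eq. (3) and expanding,

$$j=\big\lceil(1-\alpha-\epsilon)m+4\alpha\epsilon k+(1-2\alpha)(\epsilon m-k)\big\rceil.$$

The second term lies in $[0,4\alpha\epsilon^2m]$, the third lies in $(-1,1)$, and the ceiling adds a number in $[0,1)$. Thus

$$\frac{j-1}m\ge1-\alpha-\epsilon-\frac2m,\qquad \frac jm\le1-\alpha-\epsilon+4\alpha\epsilon^2+\frac2m.$$

Substituting into Eq. (8) gives Eq. (5). □

### A.3 PROOF OF REMARK 4

Let $q(u)=\inf\{x:F_Q(x)\ge u\}$ for $0<u<1$. This function is nondecreasing, and $q(u)\le x$ exactly when $u\le F_Q(x)$. We may therefore realize the scores as $A_i=q(U_i)$ with independent uniforms $U_i$. Then $\theta=q(U)$, where $U$ is the $j$-th smallest $U_i$, however ties are broken.

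It follows that $U\le F_Q(\theta)\le F_P(\theta)+\epsilon$, and that $U>F_Q(x)\ge F_P(x)-\epsilon$ for every $x<\theta$. Hence

$$F_P(\theta)\ge U-\epsilon,\qquad F_P(\theta-)\le U+\epsilon.$$

These inequalities replace the first display of Appendix A.2, and the rest of that proof is unchanged. If $F_P$ is continuous, then $F_P(\theta-)=F_P(\theta)$. □
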